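\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Probe-IRLS: A Parallel Solver for Affine Variational Inequalities\\ with Bounded Asymmetry and Few Binding Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly monotone affine variational inequality (AVI) reduces to one linear system once its active set is known. We ask what it costs when $k$ of the $m$ constraints are binding and have yet to be found. We give a deterministic algorithm that needs $O((1+\kappa^2)\,k\log m)$ rounds per digit of accuracy, where $\kappa$ is the relative asymmetry of the operator. Each round solves $m+1$ independent positive definite linear systems in exact arithmetic. The rate does not depend on the number of variables or on the conditioning of the constraints, and it requires no constraint qualification or strict complementarity. For strictly convex quadratic programs it is $O(k\log m)$, against $O(\sqrt m)$ for classical path following. The same rate holds from an active-set guess with $k$ errors, provided that all are omissions, or that all are false inclusions in a linearly independent guess. The gain is in parallel depth, not in total work. The main tool is a bound for iteratively reweighted least squares that holds against every bounded sparse vector, with no assumption on the design matrix.
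\end{abstract}

\section{Introduction}
Game-theoretic model predictive control (MPC) with quadratic costs and linear constraints leads to an affine variational inequality (AVI) at every sampling instant \cite{benenati}. The number of constraints grows with the horizon, but often only a few of them bind, or only a few are missing from the previous active set.

The solver \texttt{DR-DAQP} of Arnstr\"om, Benenati and Belgioioso \cite{drdaqp} is built on the extreme case: when its estimate of the active set is correct, a single linear system gives the solution. Its analysis does not say how long the estimate takes to become correct. This suggests a quantitative question. \emph{If $k$ binding constraints remain to be found, can the number of consecutive linear solves be nearly linear in $k$, however many constraints there are and however badly they are conditioned?} We show that it can, per digit of accuracy, when the asymmetry is bounded and linear systems may be solved in parallel.

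\subsection*{Related work on iteration bounds}
First, \emph{pivoting and active-set methods} \cite{daqp,gpaq} change one constraint at a time. They need at least $k$ steps to find $k$ constraints, and complementary pivoting can need exponentially many \cite{murty}. Clarkson's reweighting method \cite{clarkson} solves $O(n\log m)$ small subproblems, where $n$ is the number of variables. Its analysis uses the basis size of all subproblems, not only that of the final solution.

Second, \emph{interior-point methods} need $O(\sqrt m)$ Newton systems per digit for monotone complementarity problems \cite{kmy}, and $\tilde O(\sqrt n)$ for linear programs \cite{leesidford}. These bounds do not improve when few constraints bind. The warm-start bounds of \cite{yildirim} depend on the size of a data perturbation and on condition numbers.

Third, \emph{iteratively reweighted least squares} (IRLS) converges linearly to a sparse vector under a null space property \cite{daubechies,kuemmerle}. Without such a property, Ene and Vladu \cite{enevladu} approximate $\ell_1$ regression with $\tilde O(m^{1/3})$ linear systems at fixed accuracy.

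Our inner iteration is closest to \cite{enevladu}, which also raises weights monotonically and tracks an energy. Following the product of the weights on an unknown support is Clarkson's idea. Our outer iteration halves upper bounds on the variables, as in Chubanov's method \cite{chubanov}, and it tests each variable with its own subproblem, as in optimization-based bound tightening \cite{gleixner}. Asymmetry is handled by the classical projection method \cite[Ch.~12]{fp}.

\subsection*{Contributions}
\begin{enumerate}
\item We show that a one-line IRLS update matches, within $\eta$, the $\ell_1$-regularized objective of every $k$-sparse vector in $[-1,1]^m$ after $O((k/\eta)\log(m/\eta))$ steps. The bound holds for every convex loss (Theorem~\ref{thm:irls}).
\item We solve strongly monotone AVIs with $k$ binding constraints and asymmetry $\kappa$ in $O((1+\kappa^2)k\log m)$ rounds per digit. One further linear system gives the exact solution once the accuracy resolves the inactive constraints (Theorems~\ref{thm:rate} and~\ref{thm:exact}).
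\item We derive bounds for warm starts with one-sided errors, for projections with integer data, and for linear programs with a unique sparse solution (Section~\ref{sec:app}).
\end{enumerate}
We are not aware of a published bound on the number of rounds that is nearly linear in $k$, logarithmic in $m$ and free of conditioning assumptions on the constraints. We do not obtain such a bound for unbounded asymmetry, or for guesses that contain both kinds of error.

\section{Problem Formulation}\label{sec:problem}

\subsection{Affine variational inequalities}
Let $H\in\R^{n\times n}$, $f\in\R^n$, $A\in\R^{m\times n}$ and $b\in\R^m$, where $m\ge2$ and the rows $A_i$ are nonzero. With $\mc X=\{x\mid Ax\le b\}$, we seek $x^*\in\mc X$ such that
\begin{equation}\label{eq:avi}
(Hx^*+f)^\top(y-x^*)\ge0\qquad\forall y\in\mc X .
\end{equation}

\begin{assumption}\label{ass:pd}
The set $\mc X$ is nonempty, $H_s=\frac12(H+H^\top)$ is positive definite, and we know a number
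\[
\kappa\ge\|H_s^{-1/2}(H-H_s)H_s^{-1/2}\|_2 .
\]
\end{assumption}

We call $\kappa$ the \emph{asymmetry}. A strictly convex quadratic program (QP) has $\kappa=0$, whatever its condition number. The change of variables $x\mapsto H_s^{1/2}x$ leaves slacks and multipliers unchanged, so from now on we take
\[
H=I+K,\qquad K^\top=-K,\qquad \|K\|_2\le\kappa .
\]
Thus the Euclidean norm $\|\cdot\|$ below is the $H_s$-norm of the original variables.

The solution $x^*$ exists and is unique \cite[Thm.~2.3.3]{fp}. It is characterized by the existence of $\lambda^*\in\R^m$ with
\begin{subequations}\label{eq:kkt}
\begin{align}
&Hx^*+f+A^\top\lambda^*=0,\label{eq:stat}\\
&0\le\lambda^*\perp s^*:=b-Ax^*\ge0 .
\end{align}
\end{subequations}

\subsection{Active-set structure and cost model}
Let $\mc A=\{i\mid s_i^*=0\}$. For $\mc G\subseteq\{1,\dots,m\}$, consider
\begin{equation}\label{eq:system}
\begin{bmatrix}H&A_{\mc G}^\top\\A_{\mc G}&0\end{bmatrix}
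\begin{bmatrix}x\\\lambda_{\mc G}\end{bmatrix}
=\begin{bmatrix}-f\\b_{\mc G}\end{bmatrix}.
\end{equation}
For $\mc G=\mc A$ this system has the solution $(x^*,\lambda^*_{\mc A})$. Its primal part is unique \cite[Lemma~1]{drdaqp}: the difference $d$ of two primal solutions satisfies $A_{\mc G}d=0$, hence $d^\top Hd=0$.

\begin{assumption}\label{ass:sparse}
We know an integer $1\le k\le m$ and a number $R>0$ such that some $\lambda^*$ satisfying \eqref{eq:kkt} has at most $k$ positive entries, and $\|x^*\|$, $\|\lambda^*\|_\infty$, $\|s^*\|_\infty\le R$.
\end{assumption}

We fix such a $\lambda^*$ and call the constraints with $\lambda_i^*>0$ \emph{binding}. There may be many more active constraints, and they may be linearly dependent. The bound $R$ enters only through its logarithm.

A \emph{round} consists of at most $m+1$ mutually independent linear systems, together with matrix--vector products and componentwise operations. Arithmetic is exact. We write $\circ$ for the componentwise product, $z_\pm=\max(\pm z,0)$, and $e_j$ for the $j$th unit vector, with $e_0=0$.

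\section{The \texttt{Probe-IRLS} Algorithm}\label{sec:alg}

\subsection{Reweighting against sparse vectors}
Let $\varphi:\R^m\to\R\cup\{+\infty\}$ be closed, proper and convex, and put
\[
P(z)=\varphi(z)+\|z\|_1 .
\]
Algorithm~\ref{alg:irls} replaces the $\ell_1$ norm by a weighted quadratic. A weight $c_i$ may increase by any amount in one step, but it decreases by at most a factor $\omega$, which is close to one.

\begin{algorithm}[t]
\caption{$\textsc{Irls}(\varphi,k,\eta)$}\label{alg:irls}
\begin{algorithmic}[1]
\State $\delta\gets\eta/(20k)$;\quad $\omega\gets1+\delta$;\quad $c^0\gets\one$
\State $T\gets\lfloor(7/\delta)\ln(m/\delta)\rfloor+1$
\For{$t=0,\dots,T$}
\State $z^t\gets\argmin_z\ \varphi(z)+\frac12\sum_i z_i^2/c_i^t$\label{step:ls}
\State $c^{t+1}\gets\max(c^t,|z^t|)/\omega$ \Comment{Componentwise}
\EndFor
\State \textbf{return} an iterate $z^t$ with smallest $P(z^t)$
\end{algorithmic}
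\end{algorithm}

\begin{theorem}[Sparse comparison]\label{thm:irls}
Let $0<\eta\le1$ and $1\le k\le m$. The output $z$ of Algorithm~\ref{alg:irls} satisfies
\[
P(z)\le P(z^\circ)+\eta
\]
for every $z^\circ\in[-1,1]^m$ with at most $k$ nonzero entries.
\end{theorem}

All proofs are in the appendix. The vector $z^\circ$ need not minimize $P$, and the output need not be sparse. In each step, either an upper bound on $P(z^t)-P(z^\circ)$ contracts by a factor $1-\Omega(\eta/k)$, or the product of the weights on the support of $z^\circ$ grows by a factor $1+\Omega(\eta)$. The algorithm does not need to know which case occurs.

\subsection{Probing a constraint}
Theorem~\ref{thm:irls} is cheap only for constant $\eta$. To reach high accuracy we rescale the multipliers, so that constant accuracy is always enough. We maintain a point $x$, bounds $u\in\R^m_{>0}$ and a level $\gamma>0$ such that
\begin{subequations}\label{eq:inv}
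\begin{align}
&\|x-x^*\|^2\le\gamma,\label{eq:inv:x}\\
&\lambda_i^*\le u_i,\qquad s_i^*u_i\le\gamma\qquad\forall i .\label{eq:inv:u}
\end{align}
\end{subequations}
Before $\gamma$ can be halved, we must decide for each $j$ whether to halve $u_j$. This is forbidden if $\lambda_j^*>u_j/2$, and it is required if $s_j^*u_j>\gamma/2$. By complementarity, at most one of the two holds. A \emph{probe} separates them by offering a small reward on multiplier $j$ and observing whether the multiplier responds.

Let $\tau=1/(1+\kappa^2)$. Up to a constant, the dual objective for the projection of a point $p$ onto $\mc X$ is
\[
D_p(\lambda)=\tfrac1{2\tau}\|p-\tau A^\top\lambda\|^2+b^\top\lambda .
\]
For $j\in\{0,\dots,m\}$, define
\begin{equation}\label{eq:phi}
\varphi_{p,j}(z)=\gamma^{-1}D_p(u\circ z)-\one^\top z-\tfrac14e_j^\top z .
\end{equation}
Since $\|z\|_1-\one^\top z=2\|z_-\|_1$, adding $\|z\|_1$ to \eqref{eq:phi} penalizes negative multipliers. Algorithm~\ref{alg:probe} runs the projection method with each projection replaced by Algorithm~\ref{alg:irls}. Probe $0$ has no reward and serves to improve $x$.

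\begin{algorithm}[t]
\caption{$\textsc{Probe}(j,x,u,\gamma)$}\label{alg:probe}
\begin{algorithmic}[1]
\State $\tau\gets1/(1+\kappa^2)$;\quad $N\gets\lceil16/\tau\rceil$;\quad $x^0\gets x$
\For{$\ell=1,\dots,N$}
\State $p\gets x^{\ell-1}-\tau(Hx^{\ell-1}+f)$
\State $z^\ell\gets\textsc{Irls}(\varphi_{p,j},k,1/32)$
\State $x^\ell\gets p-\tau A^\top(u\circ z^\ell)$
\EndFor
\State \textbf{return} $x^N$ and $\bar z=\frac1N\sum_{\ell=1}^Nz^\ell$
\end{algorithmic}
\end{algorithm}

For $\varphi=\varphi_{p,j}$, Step~\ref{step:ls} of Algorithm~\ref{alg:irls} is one positive definite system of order $n$. Indeed, let $W=\operatorname{diag}(c_iu_i^2/\gamma)$ and $\tilde b_i=b_i-(1+\frac14(e_j)_i)\gamma/u_i$. With $y=p-\tau A^\top(u\circ z)$, the stationarity condition reads $u\circ z=W(Ay-\tilde b)$, so
\begin{equation}\label{eq:normal}
(I+\tau A^\top WA)\,y=p+\tau A^\top W\tilde b .
\end{equation}

\subsection{Bound tightening: the \texttt{Probe-IRLS} algorithm}
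Algorithm~\ref{alg:main} runs all $m+1$ probes in parallel, updates the bounds and halves the level. We call one pass through its loop a \emph{phase}. The probes do not communicate within a phase.

\begin{algorithm}[t]
\caption{\texttt{Probe-IRLS} for \eqref{eq:avi}}\label{alg:main}
\begin{algorithmic}[1]
\Require $H,f,A,b$, bounds $k,\kappa,R$, tolerance $\varepsilon$
\State $x\gets0$;\quad $u\gets R\one$;\quad $\gamma\gets R^2$
\While{$\gamma>\varepsilon^2$}
\For{$j=0,\dots,m$ \textbf{in parallel}}
\State $(x^{(j)},\bar z^{(j)})\gets\textsc{Probe}(j,x,u,\gamma)$
\EndFor
\State halve $u_j$ for every $j\ge1$ with $\bar z^{(j)}_j\le1/4$\label{step:halve}
\State $x\gets x^{(0)}$;\quad $\gamma\gets\gamma/2$
\EndWhile
\State \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}[Rate]\label{thm:rate}
Let Assumptions~\ref{ass:pd} and~\ref{ass:sparse} hold, and let $0<\varepsilon\le R/2$. Algorithm~\ref{alg:main} returns $x$ with $\|x-x^*\|\le\varepsilon$ after
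\begin{equation}\label{eq:rounds}
O\big((1+\kappa^2)\,k\,\log m\,\log(R/\varepsilon)\big)
\end{equation}
rounds of systems of the form \eqref{eq:normal}. The implied constant is absolute.
\end{theorem}

Let $\Delta=\min_{i\notin\mc A}s_i^*/\|A_i\|$, with $\Delta=\infty$ if all constraints are active.

\begin{theorem}[Exact solution]\label{thm:exact}
In Theorem~\ref{thm:rate}, suppose also that $\varepsilon<\Delta/2$. Then
\[
\mc A=\{i\mid b_i-A_ix\le\varepsilon\|A_i\|\},
\]
and solving \eqref{eq:system} for this set gives $x^*$.
\end{theorem}

\begin{remark}[Depth and work]
The rate \eqref{eq:rounds} improves on that of classical path following when $(1+\kappa^2)k\log m=o(\sqrt m)$. The total number of linear systems is $m+1$ times the number of rounds, which is more than path following uses. The constants are not optimized, and we make no claim about practical speed.
\end{remark}

\begin{remark}[Nonlinear operators]
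The proof of Theorem~\ref{thm:rate} uses the operator only through \eqref{eq:kkt} and the contraction \eqref{eq:contract} below. It therefore applies to any $1$-strongly monotone, $L$-Lipschitz operator on $\R^n$, with $1+\kappa^2$ replaced by $L^2$.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Warm starts}
Let $\mc G$ be a guess of the active set, such as the one from the previous sampling instant.

\begin{corollary}[One-sided errors]\label{cor:warm}
Let Assumption~\ref{ass:pd} hold, and let $\lambda^*$ satisfy \eqref{eq:kkt}. Suppose that we know $k\ge1$, a bound $R$ on $\|x^*\|$, $\|x^*+H^{-1}f\|$, $\|\lambda^*\|_\infty$ and $\|s^*\|_\infty$, and which of the following holds:
\begin{enumerate}
\item[(a)] $\mc G\subseteq\mc A$, and $\lambda^*$ has at most $k$ positive entries outside $\mc G$;
\item[(b)] $\mc G$ contains the support of $\lambda^*$, $A_{\mc G}$ has full row rank, and $|\mc G\setminus\mc A|\le k$.
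\end{enumerate}
Then, after a linear elimination, a point within $\varepsilon\le R/2$ of $x^*$ is found in the number of rounds \eqref{eq:rounds}.
\end{corollary}

The guess may contain any number of correct constraints, and the new data need not be close to the previous data.

\subsection{Projections with integer data}
When few constraints bind, few digits are needed as well.

\begin{corollary}\label{cor:integer}
Let $H=I$, and let the entries of $A,b,f$ be integers of absolute value at most $U\ge2$. Suppose that $\mc X\neq\emptyset$ and that some multiplier has at most $k$ positive entries, where $k\ge1$ is known. Then $x^*$ is computed exactly in $O(k^2\log m\,\log(nU))$ rounds.
\end{corollary}

\subsection{Linear programs}
Without asymmetry, the bound tightening does not need strong monotonicity. Consider
\begin{equation}\label{eq:lp}
\min\{q^\top\lambda\mid B\lambda=d,\ \lambda\in\R^m_{\ge0}\},
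\end{equation}
and suppose that it has a unique solution $\lambda^*$. By the Goldman--Tucker theorem \cite{gt}, some optimal dual slack $s^*\ge0$ satisfies $\lambda^*+s^*>0$.

\begin{corollary}\label{cor:lp}
Suppose that $\lambda^*$ has at most $k$ positive entries and that all nonzero entries of $\lambda^*$ and $s^*$ lie in $[1/R,R]$, where $k\ge1$ and $R\ge2$ are known. Then $\lambda^*$ is computed exactly in $O(k\log m\,\log R)$ rounds of weighted least-squares problems.
\end{corollary}

No restricted isometry or incoherence property of $B$ is assumed, and the dual solution may be dense.

\section{Conclusion}
For strongly monotone AVIs of bounded asymmetry, finding $k$ binding constraints takes $O(k\log m)$ parallel rounds of linear systems per digit. The conditioning of the constraints affects only the number of digits.

Two cases remain outside this analysis. Our bound grows as $\kappa^2$, and it does not cover guesses that both omit binding constraints and include inactive ones. In both cases the residual problem has a skew-symmetric part, whereas the proof of Theorem~\ref{thm:irls} relies on a decreasing objective. We also do not know whether the linear dependence on $k$ is necessary.

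\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:irls}}
Let $S$ be the support of $z^\circ$. We may assume $P(z^\circ)<\infty$. Suppose, for a contradiction, that $P(z^t)>P(z^\circ)+\eta$ for all $t\le T$. Define
\begin{align*}
B_t&=\textstyle\sum_ic_i^t,\qquad E_t=\sum_i(z_i^t)^2/c_i^t,\\
G_t&=\varphi(z^t)+\tfrac12E_t+\tfrac12\omega^2B_t-P(z^\circ),\\
g_i^t&=z_i^t/c_i^t,\qquad \textstyle v_t=\sum_{i\in S}(|g_i^t|-1)_+ .
\end{align*}
Note that $1<\omega\le21/20$.

\emph{Step 1: bounds on $G_t$.} Since $z^2/c+c\ge2|z|$,
\begin{equation}\label{eq:Glow}
G_t>\eta+\tfrac12(\omega^2-1)B_t\ge\eta+\delta B_t .
\end{equation}
Comparing $z^0$ with $z^\circ$ in Step~\ref{step:ls} of Algorithm~\ref{alg:irls}, and using $\|z^\circ\|^2\le\|z^\circ\|_1$, gives $G_0\le\omega^2m/2\le m$.

Optimality in the same step gives $-g^t\in\partial\varphi(z^t)$, so $\varphi(z^\circ)\ge\varphi(z^t)+E_t-(g^t)^\top z^\circ$. Since $|z_i^\circ|\le1$,
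\begin{align*}
P(z^\circ)&\ge\varphi(z^t)+E_t+\textstyle\sum_{i\in S}|z_i^\circ|(1-|g_i^t|)\\
&\ge\varphi(z^t)+E_t-v_t .
\end{align*}
Therefore
\begin{equation}\label{eq:Gup}
G_t\le\tfrac12(\omega^2B_t-E_t)+v_t .
\end{equation}

\emph{Step 2: decrease of $G_t$.} Let $t<T$. The weight $c_i^{t+1}$ minimizes $c\mapsto(z_i^t)^2/c+\omega^2c$ over $c\ge c_i^t/\omega$, and $z^{t+1}$ is optimal for $c^{t+1}$. Hence, for every $c\ge c^t/\omega$,
\[
G_{t+1}\le\varphi(z^t)+\tfrac12\textstyle\sum_i\big((z_i^t)^2/c_i+\omega^2c_i\big)-P(z^\circ).
\]
Taking $c=c^t$ shows that $G_{t+1}\le G_t$. Taking $c=c^t/\omega$ and using \eqref{eq:Gup} gives
\begin{align*}
G_t-G_{t+1}&\ge\tfrac\delta2(\omega B_t-E_t)\\
&\ge\delta\big(G_t-v_t-\tfrac12\omega\delta B_t\big).
\end{align*}
By the first inequality in \eqref{eq:Glow},
\[
\tfrac12\omega\delta B_t\le\tfrac{\omega}{\omega+1}G_t\le0.52\,G_t .
\]
Consequently,
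\[
v_t\le G_t/4\quad\Longrightarrow\quad G_{t+1}\le(1-\delta/5)G_t .
\]
Let $T_1$ be the number of $t<T$ with $v_t\le G_t/4$. Since $G_0\le m$ and $G_T>\eta$,
\begin{equation}\label{eq:T1}
T_1\le(5/\delta)\ln(m/\eta)\le(5/\delta)\ln(m/\delta).
\end{equation}

\emph{Step 3: growth on the support.} Let $\Lambda_t=\sum_{i\in S}\ln c_i^t$. We have $c_i^{t+1}/c_i^t=\max(1,|g_i^t|)/\omega$, and $\prod_i(1+a_i)\ge1+\sum_ia_i$ for $a\ge0$. Thus
\[
\Lambda_{t+1}-\Lambda_t\ge\ln(1+v_t)-k\delta .
\]
In each of the other $T-T_1$ steps, $v_t>G_t/4>\eta/4$, so $\ln(1+v_t)\ge\eta/5=4k\delta$. Moreover $\Lambda_0=0$, and \eqref{eq:Glow} gives $B_T\le G_T/\delta\le m/\delta$. It follows that
\[
4k\delta(T-T_1)-k\delta T\le\Lambda_T\le k\ln(m/\delta).
\]
With \eqref{eq:T1}, this yields $3T\le(21/\delta)\ln(m/\delta)$, which contradicts the choice of $T$.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:rate}}
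Suppose that \eqref{eq:inv} holds at the start of a phase, and set
\[
z_i^*=\lambda_i^*/u_i,\qquad\beta_i=s_i^*u_i/\gamma .
\]
Then $z^*,\beta\in[0,1]^m$, $z_i^*\beta_i=0$ for all $i$, and $z^*$ has at most $k$ nonzero entries. Define the convex functions
\[
\psi_j(z)=\beta^\top z+2\|z_-\|_1-\tfrac14e_j^\top(z-z^*).
\]
Since $0\le\beta_i\le1$,
\begin{equation}\label{eq:penalty}
\beta^\top z+2\|z_-\|_1\ge\beta^\top z_++\|z_-\|_1\ge0 .
\end{equation}

\begin{lemma}\label{lem:probe}
The output of probe $j$ satisfies $\psi_j(\bar z)\le1/16$. For $j=0$ it also satisfies $\|x^N-x^*\|^2\le\gamma/2$.
\end{lemma}

\begin{proof}
Let $p^*=x^*-\tau(Hx^*+f)$. By \eqref{eq:stat}, $p^*=x^*+\tau A^\top\lambda^*$. For $p=x-\tau(Hx+f)$, skew-symmetry of $K$ gives
\begin{align}
\|p-p^*\|^2&\le\big((1-\tau)^2+\tau^2\kappa^2\big)\|x-x^*\|^2\notag\\
&=(1-\tau)\|x-x^*\|^2 .\label{eq:contract}
\end{align}
For any $\lambda\in\R^m$, put $y=p-\tau A^\top\lambda$. Then
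\[
b^\top\lambda=(s^*)^\top\lambda+(x^*)^\top(p-y)/\tau .
\]
Hence $D_p(\lambda)$ equals $(s^*)^\top\lambda+\|y-x^*\|^2/(2\tau)$ plus a term that does not depend on $\lambda$. For $\lambda=\lambda^*$ we have $y-x^*=p-p^*$ and $(s^*)^\top\lambda^*=0$, so
\begin{multline}\label{eq:dual}
D_p(\lambda)-D_p(\lambda^*)=(s^*)^\top\lambda\\
+\tfrac1{2\tau}\big(\|y-x^*\|^2-\|p-p^*\|^2\big).
\end{multline}
Let $d_\ell=\|x^\ell-x^*\|^2/\gamma$, so that $d_0\le1$. Apply Theorem~\ref{thm:irls} to $\varphi_{p,j}$ with $z^\circ=z^*$. By \eqref{eq:phi}, \eqref{eq:contract} and \eqref{eq:dual},
\begin{equation}\label{eq:step}
\psi_j(z^\ell)+\frac{d_\ell}{2\tau}\le\frac{(1-\tau)d_{\ell-1}}{2\tau}+\frac1{32}.
\end{equation}
Summing over $\ell$ and using convexity gives
\[
\psi_j(\bar z)\le\frac{d_0}{2\tau N}+\frac1{32}\le\frac1{16}.
\]
For $j=0$, we have $\psi_0\ge0$ by \eqref{eq:penalty}. Then \eqref{eq:step} gives $d_\ell\le(1-\tau)d_{\ell-1}+\tau/16$, and so $d_N\le e^{-16}+1/16\le1/2$.
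\end{proof}

\begin{lemma}\label{lem:label}
Let $j\ge1$ and $\psi_j(z)\le1/16$. If $z_j^*>1/2$, then $z_j>1/4$. If $\beta_j>1/2$, then $z_j\le1/4$.
\end{lemma}

\begin{proof}
By \eqref{eq:penalty},
\[
\big(\beta_j-\tfrac14\big)(z_j)_++\tfrac14z_j^*\le\psi_j(z)\le\tfrac1{16}.
\]
If $z_j^*>1/2$, then $\beta_j=0$, and $(z_j)_+\ge z_j^*-1/4>1/4$. If $\beta_j>1/2$ and $z_j>1/4$, the left-hand side exceeds $1/16$, which is impossible.
\end{proof}

We can now finish the proof. Suppose that Step~\ref{step:halve} of Algorithm~\ref{alg:main} halves $u_j$. Then $z_j^*\le1/2$ by the two lemmas, so $\lambda_j^*\le u_j/2$, and also $s_j^*u_j/2\le\gamma/2$. If the step does not halve $u_j$, then $\beta_j\le1/2$, so $s_j^*u_j\le\gamma/2$. In both cases \eqref{eq:inv:u} holds for the new bounds at level $\gamma/2$. Lemma~\ref{lem:probe} gives \eqref{eq:inv:x} at that level.

The initial values satisfy \eqref{eq:inv} by Assumption~\ref{ass:sparse}, so \eqref{eq:inv} holds throughout, and the output is within $\varepsilon$ of $x^*$. There are $\lceil2\log_2(R/\varepsilon)\rceil$ phases. Each has $N(T+1)$ rounds, where $N=\lceil16(1+\kappa^2)\rceil$ and $T=O(k\log m)$.\hfill$\blacksquare$

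\subsection*{Proof of Theorem~\ref{thm:exact}}
For each $i$ we have $|b_i-A_ix-s_i^*|\le\varepsilon\|A_i\|$. Thus $b_i-A_ix\le\varepsilon\|A_i\|$ for $i\in\mc A$, while $b_i-A_ix\ge(\Delta-\varepsilon)\|A_i\|>\varepsilon\|A_i\|$ for $i\notin\mc A$. The system \eqref{eq:system} with $\mc G=\mc A$ has $x^*$ as its only primal solution.\hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:warm}}
In each case we reduce to an AVI that satisfies the hypotheses of Theorem~\ref{thm:rate}. We may pad it with trivially inactive constraints so that it has $m$ of them, and we may assume $k\le m$.

(a) Write $\{x\mid A_{\mc G}x=b_{\mc G}\}=\{x_0+Zv\}$, where $Z$ has orthonormal columns and $Z^\top x_0=0$. In the variable $v$, the AVI has the matrix $I+Z^\top KZ$, whose asymmetry is at most $\kappa$. Constraints whose rows vanish after this substitution hold at $x^*$, hence identically, and we drop them. Multiplying \eqref{eq:stat} by $Z^\top$ shows that the remaining constraints retain their slacks and multipliers. Finally, $\|v^*\|\le\|x^*\|$ and $\|v-v^*\|=\|x_0+Zv-x^*\|$.

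(b) The case $\mc G=\emptyset$ is trivial. Otherwise let
\[
x(\mu)=-H^{-1}(f+A_{\mc G}^\top\mu),\qquad M=A_{\mc G}H^{-1}A_{\mc G}^\top .
\]
Then $x(\lambda^*_{\mc G})=x^*$. Hence $\lambda^*_{\mc G}$ solves the AVI over $\{\mu\ge0\}$ with operator $\mu\mapsto b_{\mc G}-A_{\mc G}x(\mu)$, whose matrix is $M$. The slacks of this AVI are $\lambda^*_{\mc G}$. Its multipliers are $s^*_{\mc G}$, of which at most $k$ are positive.

For vectors $a,a'$, put $w=H^{-1}A_{\mc G}^\top a$ and $w'=H^{-1}A_{\mc G}^\top a'$. Then $(a')^\top Ma=w^\top Hw'$. Therefore $a^\top Ma=\|w\|^2$, which is positive for $a\ne0$, and
\[
\tfrac12|(a')^\top Ma-a^\top Ma'|=|w^\top Kw'|\le\kappa\|w\|\|w'\| .
\]
So $M$ has a positive definite symmetric part $M_s$ and asymmetry at most $\kappa$. In the $M_s$-norm, $\lambda^*_{\mc G}$ has length $\|x^*+H^{-1}f\|\le R$, and $\mu-\lambda^*_{\mc G}$ has length $\|x(\mu)-x^*\|$.\hfill$\blacksquare$

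\subsection*{Proof of Corollary~\ref{cor:integer}}
We may assume $k\le\min(m,n)$ and, by Carath\'eodory's theorem, that the support $S$ of $\lambda^*$ indexes linearly independent rows. If $S=\emptyset$, then $x^*=-f$, which can be checked directly. Otherwise $\Gamma=A_SA_S^\top$ is a positive definite integer matrix, and
\[
\lambda_S^*=-\Gamma^{-1}(A_Sf+b_S),\qquad x^*=-f-A_S^\top\lambda_S^* .
\]
The eigenvalues of $\Gamma$ are at most $(nU)^2$, and $\det\Gamma\ge1$. Thus $\det\Gamma$ and $\|\Gamma^{-1}\|_2$ are at most $(nU)^{2k}$, and we may take $R=(nU)^{O(k)}$. The vector $(\det\Gamma)s^*$ is integral, so $\Delta\ge(nU)^{-2k-1}$. Apply Theorems~\ref{thm:rate} and~\ref{thm:exact} with $\kappa=0$ and $\varepsilon=(nU)^{-2k-1}/4$.\hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:lp}}
Start from $u=R\one$ and $\gamma=R^2$, so that \eqref{eq:inv:u} holds. Let probe $j\ge1$ be a single call to Algorithm~\ref{alg:irls}, with $\eta=1/16$ and
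\[
\varphi(z)=\gamma^{-1}q^\top(u\circ z)-\one^\top z-\tfrac14z_j
\]
on $\{z\mid B(u\circ z)=d\}$, and $\varphi=+\infty$ elsewhere. Step~\ref{step:ls} is then a weighted least-squares problem.

Whenever $B\lambda=d$, we have $q^\top\lambda-q^\top\lambda^*=(s^*)^\top\lambda$. Hence Theorem~\ref{thm:irls} gives $\psi_j(z)\le1/16$ for the output $z$. By Lemma~\ref{lem:label}, halving $u_j$ exactly when $z_j\le1/4$ preserves \eqref{eq:inv:u} as $\gamma$ is halved.

After $\lfloor4\log_2R\rfloor+1$ phases, $\gamma<R^{-2}$. Then $u_i\ge\lambda_i^*\ge1/R$ on the support of $\lambda^*$, while $u_i\le\gamma/s_i^*<1/R$ off it. This identifies the support. As $\lambda^*$ is a vertex, the corresponding columns of $B$ are linearly independent, and one more linear system gives $\lambda^*$.\hfill$\blacksquare$

\end{document}
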